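# Limiting state of charge estimation under small voltage noise: a dimension threshold given by a matching number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states are needed to estimate the minimum state of charge (SOC) of a series battery pack with an error proportional to the voltage noise level $\delta$. The cells are first order equivalent circuits with known parameters. The current is bounded and exactly measured, and an observability condition is assumed. The answer is the largest number $\nu$ of cells having pairwise distinct capacities and pairwise distinct time constants. Specifically, consider estimators that may use a clock, may be tuned to $\delta$, and have a state depending continuously on the data. For any fixed pack with $\nu\ge2$, the best ultimate worst-case error with $n$ states is, as $\delta\to0$, of order $\sqrt\delta$ for $1\le n<\nu$ and of order $\delta$ for $n\ge\nu$. The upper bounds come from a time-triggered hybrid estimator which, without noise, reaches any prescribed accuracy with one state. We also consider estimators that have a bounded state and arbitrary finite switching logic, and are not tuned to $\delta$. For these, linear gains with respect to the noise and to a rounding of the state require $\nu$ states, and $\nu+2$ states suffice.

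## I. Introduction

A series battery pack must stop discharging when its emptiest cell is empty. The battery management system therefore needs the minimum SOC over the cells. One observer per cell provides it, but packs contain hundreds of cells. The computation can be reduced by updating the cells in turn [3], [4], which still stores a state for each of them. Another option is to select a *limiting cell* from the measured voltages [5].

Khalil, Postoyan, Raël and Nešić [1] gave convergence guarantees for the latter approach; see also [2]. Their hybrid estimator has two continuous states for any number $N$ of cells. Its error bound contains a term, proportional to the spread of the inverse time constants, that no tuning removes, and measurement noise is left open in [1]. Low-dimensional observers have since been derived by model reduction for linear systems [6], with exact convergence for a prescribed class of inputs. Functional observer theory, e.g., [7], treats smooth functions of the state, which the minimum is not. As far as we know, the following question has not been considered: *what is lost, in terms of noise sensitivity, when the minimum SOC is estimated with few states?*

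We answer it for small noise, under the assumptions of Section III. Without noise, one state and a clock give any prescribed accuracy, however different the cells are. With noise of size $\delta$, one state gives an error of order $\sqrt\delta$, as in numerical differentiation [8]. Among estimators whose state depends continuously on the data, further states do not improve this order until their number reaches the matching number $\nu$ of a bipartite graph built from the cell parameters. There, provided $\nu\ge2$, the order drops to $\delta$. Generic parameters give $\nu=N$, so that $N-1$ states are no better in order than one. We also show that $\nu$ states remain necessary for linear robustness when state-triggered switching, as in [1], is allowed.

The design uses the shared filter of [1], the reduced-order observer of [9], and locking by a periodic nonlinearity, which is classical for oscillators [10]. Here, locking makes a single observer switched among the cells track their minimum. The use of the Borsuk–Ulam theorem against continuous encodings is borrowed from nonlinear approximation [11].

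Section II collects preliminaries and Section III states the problem. The estimators are constructed in Section IV. Section V contains the results, followed by their proofs. Examples are discussed in Section VI, and Section VII concludes.

## II. Notation and preliminaries

We write $|\cdot|$ for the maximum norm and $a_+:=\max\{a,0\}$. The *oscillation* of a signal on an interval is its supremum minus its infimum. For a cell parameter $\lambda_i$, we set $\bar\lambda:=\max_i\lambda_i$ and $\underline\lambda:=\min_i\lambda_i$. Signals are right-continuous with left limits. We use two classical theorems.

* **König** [12]. In a finite bipartite graph, the maximum number of pairwise disjoint edges equals the minimum number of vertices meeting all edges.
* **Borsuk–Ulam** [13]. If $F$ is a continuous map from $\{\xi\in\mathbb R^\nu:|\xi|=\rho\}$, $\rho>0$, to $\mathbb R^n$ with $n<\nu$, then $F(\xi)=F(-\xi)$ for some $\xi$.

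## III. Battery pack modeling

### A. Individual cell

We use the model of [1] with voltage noise. For $i\in\{1,\dots,N\}$,
$$\dot U_i=-\lambda_iU_i+\frac{u}{C_i},\qquad \dot s_i=-\kappa_iu,\qquad y_i=V(s_i)-U_i+v_i. \tag{1}$$
Here $s_i$ is the SOC, $U_i$ the voltage across the R-C branch, $C_i$ the capacitance, $u$ the pack current, $V$ the open circuit voltage and $v_i$ the noise. We have set $\lambda_i:=1/\tau_i$ and $\kappa_i:=1/(3600Q_i)$, where $\tau_i$ is the time constant and $Q_i$ the capacity. The known ohmic drop has been removed from $y_i$.

**Standing Assumption 1 (SA1).** The parameters are positive, constant and known. The current is measured exactly, and $|u|\le I$ for a known $I>0$. □

**Standing Assumption 2 (SA2).** The function $V$ is known, common to all cells and of class $C^2$ on $[0,1]$, with $0<a_1:=\min V'\le\max V'=:a_2$. □

We extend $V$ to $\mathbb R$ by its tangents at $0$ and $1$. The noise-free output $y_i^\circ:=y_i-v_i$ satisfies
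$$\dot y_i^\circ=G_i(s_i,u)-\lambda_iy_i^\circ-\frac u{C_i},\qquad G_i(s,u):=\lambda_iV(s)-\kappa_iuV'(s). \tag{2}$$
The next condition is used only where it is mentioned.

**Assumption 1.** $\lambda_iV'(s)>\kappa_iI\,|V''(s)|$ for all $i$ and all $s\in[0,1]$. □

This is the observability rank condition on $(y_i^\circ,\dot y_i^\circ)$ for every admissible current. It provides $g_2\ge g_1>0$ such that all difference quotients of $G_i(\cdot,u)$ on $\mathbb R$ lie in $[g_1,g_2]$, for all $i$ and $|u|\le I$.

### B. Multi-cell

Form the bipartite graph whose vertices are the distinct time constants on one side and the distinct capacities on the other. Cell $i$ is an edge joining $\tau_i$ to $Q_i$. We denote by $\nu$ its *matching number*, that is, the largest number of cells with pairwise distinct time constants and pairwise distinct capacities.

A *cover* is a set $\mathcal T$ of time constants together with a set $\mathcal Q$ of capacities, such that each cell has $\tau_i\in\mathcal T$ or $Q_i\in\mathcal Q$. By König's theorem, a smallest cover has $\nu$ elements.

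A *$\delta$-scenario* is a solution to (1) on $[0,\infty)$ with $|U_i(0)|\le I\tau_i/C_i$, and with $|u|\le I$, $|v|\le\delta$ and $s_i\in[0,1]$ at all times. Its *data* are $(u,y)$.

### C. Limiting cell

The quantity to estimate is $s_{\min}:=\min_is_i$. The maximum is reduced to it by changing $s_i$ into $1-s_i$ and reversing the signs of currents and voltages.

An *estimator*, started at time $t_0\ge0$ from $z_0$, is any system whose state $z$ and output $\hat s$ obey
$$z(t)=\Phi_{t,t'}\big(z(t'),(u,y)|_{[t',t]}\big),\qquad \hat s(t)=\Psi\big(t,z(t),u(t),y(t)\big) \tag{3}$$
for all $t\ge t'\ge t_0$. It may read all $N$ voltages at all times. It may also depend on time, so a clock is not counted as a state.

An estimator is *regular of dimension $n$* if $z\in\mathbb R^n$ and each $\Phi_{t,t'}$ is continuous in the data for the uniform norm. This includes forward complete, locally Lipschitz differential equations with continuous resets at prescribed times. We study
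$$\mathcal E_n(\delta):=\inf\ \sup_{t_0,z_0}\ \limsup_{t\to\infty}\ \sup_{\delta\text{-scenarios}}|\hat s(t)-s_{\min}(t)|, \tag{4}$$
where the infimum is over regular estimators of dimension $n$. The quantity under the infimum is called the *ultimate error*.

**Remark 1.** State-triggered logic as in [1], with ambiguities resolved by a fixed rule, fits (3) but is in general not regular. It is addressed by Proposition 3(ii) and Theorem 2. □

## IV. Hybrid design

We choose a set $\mathcal T$ of time constants and disjoint nonempty *groups* of cells, so that every cell has $\tau_i\in\mathcal T$ or belongs to a group. The estimator of Sections IV-A to IV-C has one state per element of $\mathcal T$ and one per group, and it requires Assumption 1.

### A. Continuous-time dynamics

For each $\tau\in\mathcal T$ we run the filter of [1],
$$\dot f_\tau=-f_\tau/\tau+u,\qquad \hat s_i:=V^{-1}(y_i+f_\tau/C_i)\quad\text{when }\tau_i=\tau. \tag{5}$$
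Since $U_i-f_\tau/C_i$ decays at rate $\lambda_i$, there is a constant $c$ such that
$$|\hat s_i(t)-s_i(t)|\le\delta/a_1+c(1+|z_0|)e^{-\lambda_i(t-t_0)}. \tag{6}$$

Let $k,\varepsilon>0$. Time is divided into *slots* of length $h:=\ln2/(kg_1)$. The cells belonging to groups are polled cyclically, one per slot, and a full cycle is a *round*. The group of the polled cell is *active* and the other groups are *idle*.

Each group $\mathcal G$ has a state $z_{\mathcal G}$ and an estimate $p_{\mathcal G}$ of its minimum SOC. A group will only be idle if its cells share one value $\kappa$. It then counts charge:
$$p_{\mathcal G}=z_{\mathcal G},\qquad\dot z_{\mathcal G}=-\kappa u. \tag{7}$$
While cell $j\in\mathcal G$ is polled,
$$\begin{aligned}p_{\mathcal G}&=z_{\mathcal G}+ky_j,\\ \dot z_{\mathcal G}&=-\kappa_ju+k\Big(\lambda_jy_j+\frac u{C_j}-G_j(p_{\mathcal G},u)\Big)-kg_2\,\varphi\Big(\frac{p_{\mathcal G}-\zeta}{\varepsilon}\Big).\end{aligned} \tag{8}$$
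The function $\varphi:\mathbb R\to[0,1]$ is Lipschitz and $8$-periodic, with $\varphi=1$ on $[-1,2]$ and $\varphi=0$ on $[3,6]$. The reference signal $\zeta$ is specified in Section IV-C.

Without its last term, (8) is a reduced-order observer of $s_j$. The last term acts as a ratchet: it creates closely spaced barriers that can only be crossed downwards. The estimate thus follows a cell lying below it and nearly ignores a cell lying above it.

The output $\hat s$ is the minimum of all the $p_{\mathcal G}$ and all the $\hat s_i$. Its error is at most the largest of their errors.

### B. Discrete-time dynamics

At a change of slot, each $p_{\mathcal G}$ is evaluated with the formula of the outgoing slot. These values are kept, except that the group active in the incoming slot is updated by
$$p_{\mathcal G}^+=\max\{p_{\mathcal G},0\}+12\varepsilon. \tag{9}$$
The states $z_{\mathcal G}$ are then reset so that (7), (8) give these values in the incoming slot. The lift in (9) lets an estimate that is too low recover.

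The flows and resets are globally Lipschitz in the state and the data for $|u|\le I$. Hence the estimator is well defined and regular.

### C. Choice of the groups and of the reference

**Design A (one state).** Take $\mathcal T=\emptyset$, one group containing all cells, $\zeta=0$, any $k>0$, and
$$\varepsilon=2\max\{(k+\bar\lambda/g_1)\delta,\ \bar\kappa Ih\}.$$

**Design B ($\max\{\nu,2\}$ states).** Take a cover with $\max\{\nu,2\}$ elements. For each $Q\in\mathcal Q$, the cells of capacity $Q$ form a group. For $\delta>0$, set $k=1$ and
$$\varepsilon=\delta\max\{2(1+\bar\lambda/g_1),\ 8\bar\kappa/(a_1\underline\kappa)\}.$$
To each group we assign another element of the cover. While cell $j$ of the group is polled, we take

* $\zeta=(\kappa_j/\kappa_i)\,p_{\mathcal G'}$ if that element is the capacity of a group $\mathcal G'$, with $i\in\mathcal G'$;
* $\zeta=(\kappa_j/\kappa_i)\,\hat s_i$ if that element is a time constant, with $i$ a fixed cell having this time constant.

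In Design A the barriers are fixed, so polling must be fast and the gain high. In Design B they move with the charge, so polling can be slow. This costs no extra state, because the reference is read from the rest of the estimator.

### D. A design that does not use the noise level

**Design C ($\nu+2$ states).** Take a cover with $\nu$ elements, the filters (5), and groups and output as in Design B. Poll the cells group after group, with a slot length $h$ such that
$$\theta:=(a_2/a_1)e^{-\underline\lambda h}<1.$$
All the $p_{\mathcal G}$ flow as in (7). Two further states $w$ and $\chi$ are used in the slot of $j\in\mathcal G$ as follows.

* At the start, $w^+=V(p_{\mathcal G})-y_j$.
* During the slot, $\dot w=-\lambda_jw+u/C_j$ and $\dot\chi=0$.
* At the end, let $\Delta_j:=V^{-1}(y_j+w)-p_{\mathcal G}$. Set $\chi^+=\Delta_j$ if $j$ is the first cell of $\mathcal G$, and $\chi^+=\min\{\chi,\Delta_j\}$ otherwise. If $j$ is the last cell of $\mathcal G$, set $p_{\mathcal G}^+=p_{\mathcal G}+\chi^+$.

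If there are no groups, $w$ and $\chi$ stay constant. This estimator is also regular.

## V. Stability guarantees and lower bounds

### A. Main results

We begin with the accuracy of Designs A and B.

**Proposition 1.** Under Assumption 1, for any $\delta\ge0$ and $k>0$, the ultimate error of Design A is at most
$$142N\max\Big\{\Big(k+\frac{\bar\lambda}{g_1}\Big)\delta,\ \frac{\bar\kappa I\ln2}{g_1k}\Big\}.\qquad\square$$

For $\delta=0$ this bound tends to zero as $k\to\infty$. Unlike in [1, Theorem 1], the spread of the time constants leaves no residual. If the timer is counted as a state, the dimension is two, as in [1].

**Proposition 2.** Under Assumption 1, for any $\delta>0$, the ultimate error of Design B is at most $71N\varepsilon$, which is a constant multiple of $\delta$. □

The next result limits what other designs can achieve.

**Proposition 3.** There exist $c_0,\delta_0>0$, depending only on the pack and on $I$, with the following property. Let $\delta\in(0,\delta_0]$ and $T\ge1$, and consider an estimator started at time $0$ from a given state.

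(i) If it is regular of dimension $n<\nu$, then in some $\delta$-scenario its error is at least $c_0\sqrt\delta$ at some time in $[T,T+1]$.

(ii) Regular or not, if $z(T)$ takes at most $M$ values over the $0$-scenarios, then the same holds with the bound $c_0\sqrt\delta\,M^{-1/\nu}$. □

By item (ii), an estimator whose state is saved digitally at time $T$ needs $\frac\nu2\log_2(1/\delta)-O(1)$ bits to keep an error of order $\delta$. We now state the main result.

**Theorem 1.** Suppose Assumption 1 holds. There exist $c_1,c_2,\delta_1>0$, depending only on the pack and on $I$, such that for all $\delta\in(0,\delta_1]$,
$$\begin{aligned}c_1\sqrt\delta&\le\mathcal E_n(\delta)\le c_2\sqrt\delta&&\text{if }1\le n<\nu,\\ c_1\delta&\le\mathcal E_n(\delta)\le c_2\delta&&\text{if }n\ge\max\{\nu,2\}.\qquad\square\end{aligned}$$

**Remark 2.** The only case with $n\ge1$ that is not covered is $n=\nu=1$. Then all time constants are equal or all capacities are equal. In the first case, (5) gives order $\delta$. If only the capacities are equal, we do not know where $\mathcal E_1(\delta)$ lies between the orders $\delta$ and $\sqrt\delta$. □

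We finally drop regularity, Assumption 1 and the tuning to $\delta$. Consider an estimator with state in $\mathbb R^n\times\Sigma$, where $\Sigma$ is finite, started at time $0$ from a given state. We call it *linearly robust* if there are $\gamma>0$ and a function $\beta$ with $\beta(t)\to0$ as $t\to\infty$ such that the following hold.

(a) The state is bounded, uniformly over time and over the $0$-scenarios.

(b) For all $\delta,r\in[0,1]$, all $T\ge0$ and all $\delta$-scenarios, if a vector of norm at most $r$ is added to the $\mathbb R^n$ component of $z(T)$, then
$$|\hat s(t)-s_{\min}(t)|\le\beta(t)+\gamma(\delta+r)\qquad\text{for all }t\ge T.$$

**Theorem 2.** Every linearly robust estimator has $n\ge\nu$. Design C has $n=\nu+2$ and is linearly robust. Moreover, there are $c,\alpha>0$ such that, for all $t_0,z_0$, all $\delta\in[0,1]$, all $\delta$-scenarios and all $t\ge t_0$, Design C satisfies
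$$|\hat s(t)-s_{\min}(t)|\le c(1+|z_0|)e^{-\alpha(t-t_0)}+\frac{1+\theta}{1-\theta}\,\frac{\delta}{a_1}. \tag{10}$$
For $n\ge\nu+2$, we have $\mathcal E_n(\delta)=(1+o(1))\,\delta/a_1$ as $\delta\to0$. □

Thus states beyond the first $\nu+2$ do not even improve the leading constant.

### B. Proofs

#### 1) Proof of Propositions 1 and 2

Both follow from one property of the ratchet.

**Lemma 1.** Suppose Assumption 1 holds and $\varepsilon\ge2(k+\bar\lambda/g_1)\delta$. Let $\mathcal G$ be a group. Suppose that, after a time independent of the scenario, $s_i-\zeta$ has oscillation at most $\varepsilon/2$ on each slot where $\mathcal G$ is active, for every $i\in\mathcal G$. Then
$$\limsup_{t\to\infty}\ \sup_{\delta\text{-scenarios}}\big|p_{\mathcal G}(t)-\min_{i\in\mathcal G}s_i(t)\big|\le71N\varepsilon.\qquad\square$$

*Proof.* Write $p:=p_{\mathcal G}$, $m:=\min_{i\in\mathcal G}s_i$, $E:=p-m$, and $d_i:=s_i-m\ge0$ for $i\in\mathcal G$. On idle slots, $E$ and the $d_i$ are constant. On active slots, $m-\zeta$ has oscillation at most $\varepsilon/2$, so each $d_i$ has oscillation at most $\varepsilon$.

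*Step 1: error dynamics.* Consider an active slot $[t_1,t_1+h]$ polling cell $j$. Values at $t_1$ are taken after the reset, and values at $t_1+h$ before the next one. The function
$$e:=p-kv_j-s_j=z_{\mathcal G}+ky_j^\circ-s_j$$
is absolutely continuous on the slot. Write $G_j(p,u)-G_j(s_j,u)=g\,(p-s_j)$ with $g(t)\in[g_1,g_2]$. By (1), (2) and (8), almost everywhere,
$$\dot e=kg\,(\omega-e)-kg_2\,\varphi\Big(\frac{e+b+\omega'}{\varepsilon}\Big), \tag{11}$$
where
$$b:=(s_j-\zeta)(t_1),\qquad\omega:=(\lambda_j/g-k)v_j,\qquad\omega':=kv_j+s_j-\zeta-b.$$
The hypotheses give $|kv_j|\le\varepsilon/2$, $|\omega|\le\varepsilon/2$ and $|\omega'|\le\varepsilon$.

*Step 2: barriers.* Call *blocking* the intervals of values of $e$ given by $e+b\in[0,\varepsilon]+8\varepsilon\mathbb Z$, and *free* those given by $e+b\in[4\varepsilon,5\varepsilon]+8\varepsilon\mathbb Z$. In (11), $\varphi=1$ on blocking intervals and $\varphi=0$ on free ones. Every closed interval of length $9\varepsilon$ contains one interval of each kind.

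Let $e_1:=e(t_1)$. By (9) and $s_j\le1$, we have $e_1\ge11\varepsilon-1$. Hence $\omega-e\le1$ whenever $e\ge e_1$, and so $\dot e\le0$ on a blocking interval contained in $[e_1,e_1+9\varepsilon]$. This interval cannot be crossed upwards. Likewise, $\dot e\ge0$ on any free interval below $-\varepsilon$, which cannot be crossed downwards. Therefore, throughout the slot,
$$\min\{e_1,-\varepsilon\}-9\varepsilon\le e\le e_1+9\varepsilon. \tag{12}$$
Also, $\dot e\le-kg_1(e-\varepsilon)$ whenever $e>\varepsilon$. The choice of $h$ then gives
$$e(t_1+h)\le\varepsilon+\tfrac12(e_1-\varepsilon)_+. \tag{13}$$

*Step 3: one slot.* We have $E=e+d_j+kv_j$. Hence $|E-e-d_j(t_1)|$ is at most $3\varepsilon/2$ on the slot, and at most $\varepsilon/2$ at $t_1$. With $d_j(t_1)\ge0$, (12) and (13) yield
$$\min\{E(t_1)-11\varepsilon,-12\varepsilon\}\le E\le E(t_1)+11\varepsilon,$$
$$E(t_1+h)\le\tfrac12E(t_1)_++d_j(t_1)+3\varepsilon.$$
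Let $E^-$ be the value of $E$ before the reset at $t_1$. As $m\ge0$, (9) gives $E^-+12\varepsilon\le E(t_1)\le(E^-)_++12\varepsilon$. Consequently,
$$\min\{E^-+\varepsilon,-12\varepsilon\}\le E\le(E^-)_++23\varepsilon\quad\text{on the slot}, \tag{14}$$
$$E(t_1+h)\le\tfrac12(E^-)_++d_j(t_1)+9\varepsilon. \tag{15}$$

*Step 4: rounds.* Start from a round after which the oscillation hypothesis holds. At its start, $E$ is bounded uniformly over the scenarios, because the data are bounded and the estimator is globally Lipschitz. Every round contains an active slot. By (14), $E\ge-12\varepsilon$ therefore holds permanently after a number of rounds independent of the scenario.

A round has at most $N$ slots. A cell $j$ that is minimal in $\mathcal G$ at the start of a round has $d_j\le(N-1)\varepsilon$ when its slot begins. Apply (15) to this slot and (14) to the other active slots. The values $P_l$ of $E_+$ before the first reset of round $l$ then satisfy
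$$P_{l+1}\le\tfrac12P_l+23(N-1)\varepsilon+(N+8)\varepsilon\le\tfrac12P_l+24N\varepsilon.$$
Hence $P_l\le2^{-l}P_0+48N\varepsilon$. Within round $l$, (14) gives $E\le P_l+23N\varepsilon$, which completes the proof. ∎

In Design A, $s_i-\zeta=s_i$ has oscillation at most $\bar\kappa Ih\le\varepsilon/2$ on a slot. Lemma 1 gives Proposition 1.

In Design B, let cell $j$ be polled and let $l$ be any cell of its group, so that $\kappa_l=\kappa_j$. If $\zeta$ comes from another group, that group is idle, so $\dot\zeta=-\kappa_ju$ and $s_l-\zeta$ is constant. If $\zeta$ comes from a filter, then $s_l-(\kappa_j/\kappa_i)s_i$ is constant. By (6), $|\hat s_i-s_i|\le2\delta/a_1$ after a time independent of the scenario. The oscillation of $s_l-\zeta$ is then at most $4\bar\kappa\delta/(a_1\underline\kappa)\le\varepsilon/2$. Lemma 1 thus applies to every group, and (6) handles the other cells. This proves Proposition 2. ∎

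#### 2) Proof of Proposition 3

We construct a nearly balanced set of $\nu$ cells that become limiting in quick succession. Their SOCs are then needed before the voltages can reveal them.

**Lemma 2.** There exist $\mu,K>0$ and $H_0\in(0,1]$ with the following property. For all $H\in(0,H_0]$ and $T\ge1$, there are $0$-scenarios $S_\xi$, indexed by $\xi\in[-\mu H,\mu H]^\nu$, such that:

(i) their data on $[0,T]$ depend continuously on $\xi$ in the uniform norm;

(ii) if $D:=|\xi-\xi'|$, the values of $s_{\min}$ in $S_\xi$ and $S_{\xi'}$ differ by at least $D/a_2$ at some time in $[T,T+H]$;

(iii) the data of $S_\xi$ and $S_{\xi'}$ can be made equal on $[T,T+H]$ by noises that vanish on $[0,T]$ and are bounded by $KHD/2$. □

*Proof.* Number the cells so that $1,\dots,\nu$ form a maximum matching. Choose $\mu>0$ such that
$$\mu\le a_1I(\kappa_l-\kappa_i)^2/(4\bar\kappa)\qquad\text{for all distinct }i,l\le\nu. \tag{16}$$
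The rates $\lambda_1,\dots,\lambda_\nu$ are distinct, so the functions $e^{-\lambda_i(1-t)}$, $i\le\nu$, are linearly independent on $[0,1]$. Hence there are continuous $\psi_1,\dots,\psi_\nu$ such that, for $i,l\le\nu$, the integral $C_i^{-1}\int_0^1e^{-\lambda_i(1-t)}\psi_l(t)\,dt$ equals $1$ if $i=l$ and $0$ otherwise.

In $S_\xi$, take $U(0)=0$ and
$$u(t)=\begin{cases}\sum_l\xi_l\psi_l(t-T+1),&t\in[T-1,T),\\ I,&t\in[T,T+H),\\0,&\text{otherwise.}\end{cases}$$
Then $U_i(T)=L_i\xi$ for linear forms $L_1,\dots,L_N$ independent of $T$ and $H$, with $L_i\xi=\xi_i$ for $i\le\nu$. Let $L$ bound their norms. Choose $s_i(0)$ so that
$$V(s_i(T))=V(b_i)+L_i\xi,\qquad b_i:=\begin{cases}\frac13+\frac{IH\kappa_i^2}{2\bar\kappa},&i\le\nu,\\[2pt] \frac23,&i>\nu.\end{cases}$$
The current on $[T-1,T)$ and the total charge moved are both $O(H)$. So, for $H_0$ small enough, $|u|\le I$, the first $\nu$ SOCs stay in $(0,\frac12)$, and the others stay in $(\frac12,1)$. Thus $S_\xi$ is a $0$-scenario, and (i) holds by construction.

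For $i\le\nu$, let $t_i:=T+H\kappa_i/\bar\kappa$. For any other $l\le\nu$, (16) gives
$$s_l(t_i)-s_i(t_i)\ge\frac{IH(\kappa_l-\kappa_i)^2}{2\bar\kappa}-\frac{2\mu H}{a_1}\ge0.$$
So cell $i$ is limiting at $t_i$ in every $S_\xi$. Its SOCs in $S_\xi$ and $S_{\xi'}$ differ at that time by at least $|\xi_i-\xi_i'|/a_2$. This proves (ii).

For $t\in[0,H]$ and any cell $i$, the voltage $y_i(T+t)$ depends on $\xi$ only through $X:=L_i\xi$, and
$$\Big|\frac{\partial y_i(T+t)}{\partial X}\Big|=\Big|\frac{V'(s_i(T)-\kappa_iIt)}{V'(s_i(T))}-e^{-\lambda_it}\Big|\le\Big(\frac{\bar\kappa I\max|V''|}{a_1}+\bar\lambda\Big)t.$$
Let $K$ be $L$ times the last bracket. The voltages of $S_\xi$ and $S_{\xi'}$ at time $T+t$ then differ by at most $KtD$. Choose the noises that move both to their average on $[T,T+H]$, vanish before $T$, and are constant after $T+H$. The currents already agree from $T$ on, so (iii) follows. ∎

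Let $\delta_0:=K\mu H_0^2$, $c_0:=\sqrt{\mu/K}/a_2$ and $H:=\sqrt{\delta/(K\mu)}$. Since $D\le2\mu H$, the noises in Lemma 2(iii) are bounded by $\delta$.

Suppose that $S_\xi$ and $S_{\xi'}$ lead to the same $z(T)$. With these noises, (3) gives the same output on $[T,T+H]$. By Lemma 2(ii), the error reaches $D/(2a_2)$ in one of the two scenarios. It remains to find such a pair with $D$ large.

For item (i), the map $\xi\mapsto z(T)\in\mathbb R^n$ is continuous on $\{|\xi|=\mu H\}$. The Borsuk–Ulam theorem gives a pair with $\xi'=-\xi$. Then $D=2\mu H$ and $D/(2a_2)=c_0\sqrt\delta$.

For item (ii), take the uniform grid of the cube with $\lfloor M^{1/\nu}\rfloor+1$ points per side. It has more than $M$ points, so two of them lead to the same $z(T)$. They satisfy
$$D\ge2\mu H\,M^{-1/\nu}, \tag{17}$$
which gives the claimed bound. ∎

#### 3) Proof of Theorem 1

Unused states can be appended to an estimator, so $\mathcal E_n$ is nonincreasing in $n$. The upper bounds follow from Proposition 1 with $k=\delta^{-1/2}$ and from Proposition 2. The lower bound for $n<\nu$ follows from Proposition 3(i), as $T$ is arbitrary.

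For the remaining bound, let $\delta$ be small and take $s<s'$ in $[0,1]$ with $V(s')-V(s)=2\delta$. Consider the pack at rest, with $u=0$, $U=0$, and all SOCs equal to $s$ or all equal to $s'$. With the constant noises $\delta$ and $-\delta$, respectively, the two scenarios give the same data. Hence, for every $n$,
$$\mathcal E_n(\delta)\ge(s'-s)/2\ge\delta/a_2. \tag{18}$$
This completes the proof. ∎

#### 4) Proof of Theorem 2

*Necessity.* Suppose a linearly robust estimator has $n<\nu$. Fix $H\in(0,H_0]$ with $K\mu H^2\le1$ and $\gamma KH\le1/(2a_2)$. Given $r\in(0,1]$, choose $T\ge1$ such that $\beta\le r$ on $[T,\infty)$.

By (a), the states $z(T)$ reached in the $S_\xi$ can be split into $M\le cr^{-n}$ sets, each with a single logic value and diameter at most $r$. The constant $c$ does not depend on $r$ or $T$. The grid argument gives $\xi,\xi'$ satisfying (17) whose states lie in the same set.

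Perturb one of these states into the other, and add the noises of Lemma 2(iii). The outputs then agree on $[T,T+H]$. Lemma 2(ii) and (b), applied with $\delta=KHD/2\le1$, give
$$\frac D{2a_2}\le r+\gamma\Big(\frac{KHD}2+r\Big)\le(1+\gamma)r+\frac D{4a_2}.$$
Thus $D\le4a_2(1+\gamma)r$. But (17) gives $D\ge2\mu Hc^{-1/\nu}r^{n/\nu}$, which is a contradiction as $r\to0$.

*Design C.* Consider a complete pass through a group $\mathcal G$, with $p$, $E$ and $d_j$ as in the proof of Lemma 1. The quantities $E$ and $d_j$ are constant until the update that ends the pass.

In the slot $[t_1,t_1+h]$ of cell $j$, the difference $w-U_j$ starts from $(V(p)-V(s_j)-v_j)(t_1)$ and decays at rate $\lambda_j$. Also, $y_j+w=V(s_j)+v_j+(w-U_j)$. Applying the mean value theorem to $V$ and to $V^{-1}$, we obtain at the end of the slot
$$V^{-1}(y_j+w)=s_j+\theta_j(p-s_j)+\omega_j,\qquad0\le\theta_j\le\theta,\quad|\omega_j|\le(1+\theta)\delta/a_1.$$
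Since $p-s_j=E-d_j$, the update gives
$$E^+=E+\min_{j\in\mathcal G}\Delta_j=\min_{j\in\mathcal G}\big\{\theta_jE+(1-\theta_j)d_j+\omega_j\big\}.$$
All the $d_j$ are nonnegative and one of them is zero. Therefore
$$|E^+|\le\theta|E|+(1+\theta)\delta/a_1. \tag{19}$$
Until the first complete pass begins, $|E|\le c(1+|z_0|)$ for some constant $c$. Iterating (19) and using (6) proves (10).

These bounds show that $p_{\mathcal G}$ and $f_\tau$ are uniformly bounded, and hence so are $w$ and $\chi$. This is (a). The flows and resets are globally Lipschitz in the state, uniformly in the data. A perturbation of size $r$ therefore changes the state by $O(r)$ until the end of the current round, after which (19) applies again. Its effect on the filters decays exponentially. This gives (b).

Finally, letting $\theta\to0$ in (10) gives $\mathcal E_n(\delta)\le\delta/a_1$ for $n\ge\nu+2$ and $\delta\le1$. Choosing $s$ and $s'$ in (18) to converge to a minimizer of $V'$ as $\delta\to0$ gives the matching lower bound. ∎

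## VI. Illustration

Consider three packs of 200 cells satisfying Assumption 1. For the nominal time constant of 12 s used in [1] and currents up to 1C, this assumption reads $|V''|/V'<300$.

| Pack | Distinct $\tau_i$ | Distinct $Q_i$ | States needed for order $\delta$ |
|---|---|---|---|
| Parameters drawn from continuous distributions, as in [1] | 200 | 200 | 200 |
| Five exact capacity values, all time constants different | 200 | 5 | 5 |
| 100 cells share a capacity, the other 100 share a time constant, all other values differ | 101 | 101 | 2 |

In each case, one state gives order $\sqrt\delta$. The third pack shows that counting the values of either parameter alone can greatly overestimate the required dimension.

These statements concern a fixed pack as $\delta\to0$. The constant $c_0$ is small when matched capacities are close, and $\delta_0$ is small when matched time constants are close. The results therefore do not conflict with the good accuracy reported in [1] for similar cells. Designs A and B serve to establish the optimal orders. Their constants grow with $N$ and have not been optimized, and we make no claim about their numerical performance. The noise gain of Design C does not depend on $N$.

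## VII. Conclusion

For series packs with known parameters, an exactly measured bounded current and cells satisfying Assumption 1, we have determined the optimal small-noise order of regular minimum SOC estimators of every dimension $n\ge1$, whenever $\nu\ge2$. It is $\sqrt\delta$ below the matching number and $\delta$ from the matching number on. The same number gives, to within two states, the least dimension of a linearly robust hybrid estimator. Open questions include the case in Remark 2, the dependence of the $\sqrt\delta$ constant on $n$ and $N$, and the effect of current measurement errors.

## References

[1] M. Khalil, R. Postoyan, S. Raël and D. Nešić, "Hybrid low-dimensional limiting state of charge estimator for multi-cell lithium-ion batteries," *IEEE Conference on Decision and Control*, 2024. arXiv:2403.16555.

[2] M. Khalil, R. Postoyan, S. Raël and D. Nešić, "Estimation of the minimum and maximum states of charge of lithium-ion battery packs: a hybrid approach," follow-up to [1] (cited from memory, not consulted).

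[3] G. L. Plett, "Efficient battery pack state estimation using bar-delta filtering," *EVS24*, 2009.

[4] M. Paschero et al., "A novel mechanical analogy based battery model for SoC estimation using a multi-cell EKF," arXiv:1601.04554, 2016.

[5] K. S. R. Mawonou et al., "Li-ion battery pack SoC estimation for electric vehicles," *IECON*, 2018.

[6] M. F. Shakib, M. Khalil and R. Postoyan, "Low-dimensional observer design for stable linear systems by model reduction," arXiv:2508.00609, 2025.

[7] C. Kravaris and S. Venkateswaran, "Functional observers with linear error dynamics for nonlinear systems," arXiv:2101.11148, 2021.

[8] A. Levant, "Robust exact differentiation via sliding mode technique," *Automatica*, vol. 34, 1998.

[9] D. G. Luenberger, "An introduction to observers," *IEEE Transactions on Automatic Control*, vol. 16, 1971.

[10] R. Adler, "A study of locking phenomena in oscillators," *Proceedings of the IRE*, vol. 34, 1946.

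[11] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Mathematica*, vol. 63, 1989.

[12] R. Diestel, *Graph Theory*, 5th ed., Springer, 2017.

[13] J. Matoušek, *Using the Borsuk–Ulam Theorem*, Springer, 2003.
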